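# A Short Proof of the Sample Complexity Bound for Hybrid Generative/Discriminative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid classifier of Raina, Shen, Ng and McCallum computes a naive Bayes score for each of $R$ regions of a document, and combines the scores with weights chosen by leave-one-out likelihood. Their main theorem says that this likelihood is uniformly close to the true one after a number of examples that is polylogarithmic in document length and vocabulary size, and exponential in $R$. We give a short proof that rests on the concavity of the logarithm and Hoeffding's lemma. The proof also strengthens the theorem. The number of examples is polynomial in $R$, nearly linear in $\log(1/\delta)$ for failure probability $\delta$, and independent of vocabulary size. No assumption on class balance or repeated words is needed.

## 1 Introduction

Logistic regression on a few fixed, bounded features can be fit from a small sample. In the hybrid model of Raina et al. [9] the features are few, but they are not fixed. They are naive Bayes scores, estimated from the same documents that are used to fit the regression. The main theorem of [9] states that a small sample still suffices when each document is scored with itself left out.

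The argument in [9] tries to control each word probability with high probability over the training set. It treats frequent and rare words separately, bounds the fraction of estimates that move too far, and carries the exceptional events through four applications of Markov's inequality. Five exponents are then tuned against one another.

This paper avoids those steps by fixing the training set and deleting documents from it at random. By concavity, deleting a fraction $p$ of a count $C$ removes at most a fraction $p$ of $\log(1+C)$, whether the count is large or small. It follows that, on *every* training set, the leave-one-out estimation error is close to an average of ordinary hold-out estimation errors. Hoeffding's lemma bounds that average, and a grid makes the bound uniform in the weights.

## 2 The Model

We first recall the normalized hybrid model of [9]. An example $z=(x,y)$ consists of a label $y\in\{0,1\}$ and a document $x$ of at most $n$ words from a dictionary $\mathcal W$. The document has $R\ge1$ regions, and the words of region $r$ are $x^r_1,\dots,x^r_{n_r}$. The training set is $M=(z_1,\dots,z_m)$ with $m\ge2$, and we write $[m]=\{1,\dots,m\}$. Logarithms are natural.

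Let $N_j(w,c)$ be the number of times word $w$ occurs in training document $j$ if that document has label $c$, and zero otherwise. Let $N_j(c)=\sum_w N_j(w,c)$. Both numbers lie in $[0,n]$. Naive Bayes with Laplace smoothing, trained on the examples indexed by $S\subseteq[m]$, estimates

$$\hat P_S(w|c)=\frac{1+\sum_{j\in S}N_j(w,c)}{|\mathcal W|+\sum_{j\in S}N_j(c)}. \tag{1}$$

The features of a document are $b^S_0(x)=1$ and

$$b^S_r(x)=\frac1{n_r}\sum_{i=1}^{n_r}\log\frac{\hat P_S(x^r_i|1)}{\hat P_S(x^r_i|0)},\qquad r=1,\dots,R, \tag{2}$$

where an empty region has feature zero. Given weights $\theta=(\theta_0,\dots,\theta_R)$, the model assigns label 1 the probability $1/(1+\exp(-\theta^Tb^S(x)))$. The conditional log likelihood of an example is therefore

$$\ell_S(\theta,z)=g\big((2y-1)\,\theta^Tb^S(x)\big),\qquad g(t)=-\log(1+e^{-t}). \tag{3}$$

## 3 Theoretical Results

Suppose the training examples are drawn independently from an arbitrary distribution $\mathcal D$ on examples. The true and leave-one-out log likelihoods are

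$$\varepsilon^M(\theta)=E_{z\sim\mathcal D}\,\ell_{[m]}(\theta,z),\qquad 
\hat\varepsilon^M_{-1}(\theta)=\frac1m\sum_{i=1}^m\ell_{[m]\setminus\{i\}}(\theta,z_i). \tag{4}$$

The algorithm maximizes the second as a substitute for the first. The following theorem justifies doing so over bounded weights.

**Theorem 1** *Let $\epsilon,\eta>0$ and $0<\delta<1$, and put*

$$K=\Big(2+\frac{\eta R\log(2n)}{\epsilon}\Big)^3\Big(R+\log\frac1\delta\Big).$$

*There is an absolute constant $C_0$ such that, if $m\ge C_0K\log^4K$, then with probability at least $1-\delta$,*

$$|\varepsilon^M(\theta)-\hat\varepsilon^M_{-1}(\theta)|<\epsilon\quad\text{for all }\theta\text{ with }\|\theta\|_\infty\le\eta .$$

The complete proof is in the Appendix. Theorem 1 of [9] asserts the same conclusion for

$$m=O\big(\mathrm{poly}(1/\delta,1/\epsilon,\log n,\log|\mathcal W|,R,\eta)^R\big).$$

Since $K\log^4K=O(K^2)$ is bounded by a fixed polynomial in these arguments, that theorem follows, without the exponent $R$ or the argument $\log|\mathcal W|$. Three of its assumptions are also unnecessary: a lower bound on document length, a bound $C_{max}$ on the repetitions of a word, and a lower bound $\rho_{min}$ on the class probabilities.

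## 4 Discussion and Related Work

The only earlier proof of the theorem that we know of is the one in [9]. We keep three of its ideas: the Lipschitz property of the log likelihood, the use of held-out blocks as an intermediate estimate, and the grid over $\theta$. The main change is that its Lemma 2 and Corollary 4, which analyze the naive Bayes estimates, are replaced by the single inequality (6) below. This inequality holds for every training set, so there are no exceptional events to track.

The change also repairs a step. Lemma 2 of [9] would imply that adding about $\sqrt m$ examples changes each log word probability by $o(1)$, except with superpolynomially small probability. This fails for constants independent of $\mathcal D$. Take one-word documents and balanced classes, and give the example $(w,1)$ probability $1/m$. With probability of order $m^{-1/2}$ it first appears among the added examples, and $\log\hat P(w|1)$ then rises by at least $\log2-o(1)$.

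Our other tools are also familiar. The sampling consequence of (6) is a standard property of fractionally subadditive set functions; see Feige [5]. Bounding an average of dependent sample means through convexity is due to Hoeffding [8, Section 5], and Blum, Kalai and Langford [1] use convexity to compare cross-validation with a single hold-out. Closest to our concentration step are Devroye and Wagner [4], who obtain tails of the form $\exp(-cm\epsilon^3)$ for leave-one-out estimates of nearest neighbor rules, and Cornec [3], who balances a stability term against a hold-out term for general stable predictors. Our contribution is to observe that the hybrid model is stable under random deletion on every sample, which lets these ideas apply directly.

General stability theorems do not remove the need for this observation. The second-moment bounds for leave-one-out estimates [10, 2], recently extended to general data-dependent events in [6], take a statement like our Lemma 2 as a hypothesis. Their polynomial tails, combined with a grid, would also bring back the exponential dependence on $R$. Bounds under uniform stability, such as [7], are not useful here, because deleting the only document that contains a word can change a feature by a constant however large $m$ is.

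We do not claim that the cubic dependence on $1/\epsilon$ is optimal.

## 5 Appendix

Lemma 2 contains everything we use about the model. Theorem 3 treats a single $\theta$, Theorem 4 treats all $\theta$ at once, and Theorem 5 solves for $m$.

The only result we quote is Hoeffding's lemma [8]: if a random variable $X$ takes values in an interval of length $2h$, then $Ee^{s(X-EX)}\le e^{s^2h^2/2}$ for all real $s$.

Throughout, we write

$$\Theta=[-\eta,\eta]^{R+1},\qquad L=\log(1+nm),\qquad H=\eta(1+2RL),\qquad \Delta(\theta)=\hat\varepsilon^M_{-1}(\theta)-\varepsilon^M(\theta).$$

**Lemma 2** *Fix any training set, any example $z$, any $S\subseteq[m]$, and any $\theta,\theta'\in\Theta$.*

1. *We have $|\ell_S(\theta,z)-\ell_S(\theta',z)|\le (H/\eta)\|\theta-\theta'\|_\infty$. In particular, taking $\theta'=0$ gives $|\ell_S(\theta,z)+\log2|\le H$.*
2. *If $T$ is a random subset of $S$ with $P(j\notin T)\le p$ for each $j\in S$, then $E_T|\ell_S(\theta,z)-\ell_T(\theta,z)|\le2Hp$.*

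**Proof:** Call a set function a *log-count* if it has the form $u(S)=\log(1+\sum_{j\in S}a_j)$ with all $a_j\in[0,n]$. Its values lie in $[0,L]$. By (1),

$$\log\hat P_S(w|c)=\log\Big(1+\sum_{j\in S}N_j(w,c)\Big)-\log\Big(1+\sum_{j\in S}\frac{N_j(c)}{|\mathcal W|}\Big)-\log|\mathcal W|. \tag{5}$$

The last term cancels between the two classes. Each log ratio in (2) is thus a sum of two log-counts minus two others. Hence $|b_r^S(x)|\le2L$ for $r\ge1$, and $\|b^S(x)\|_1\le H/\eta$. Part 1 follows from (3), since $|g'|\le1$.

For part 2, take a log-count $u$ and put $C=\sum_{j\in S}a_j$. Write $\sum_{j\in T}a_j=\lambda C$, with $\lambda=1$ if $C=0$. Then $0\le\lambda\le1$, and $E_T\lambda\ge1-p$ by linearity of expectation. Concavity gives $\log(1+\lambda C)\ge\lambda\log(1+C)$, so

$$0\le u(S)-u(T)\le(1-\lambda)\,u(S). \tag{6}$$

Thus $E_T|u(S)-u(T)|\le pL$. Adding four such bounds and averaging over the words of a region gives $E_T|b^S_r(x)-b^T_r(x)|\le4pL$. Since $|g'|\le1$ and $b_0$ does not change, the expected absolute change in (3) is at most $4\eta RLp\le2Hp$. □

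**Theorem 3 (Convergence With Fixed Parameters)** *For each $\theta\in\Theta$ and each integer $1\le q\le m$,*

$$P\big(|\Delta(\theta)|>6H/q\big)\le2e^{-m/q^3}.$$

**Proof:** We drop $\theta$ from the notation. Let $k=\lfloor m/q\rfloor$, so that $m/(2q)\le k\le m/q$. For a $k$-element set $B\subseteq[m]$ with complement $A$, the estimation error from training on $A$ and testing on $B$ is

$$D_B=\frac1k\sum_{i\in B}\ell_A(z_i)-E_{z\sim\mathcal D}\,\ell_A(z).$$

Let $\bar D=E_BD_B$ be its average over a uniformly random $B$, with the training set held fixed.

- **$\Delta\approx\bar D$ for every training set.** Each $i$ belongs to $B$ with probability $k/m$, so

  $$\bar D=\frac1m\sum_{i=1}^mE_B\big[\ell_A(z_i)\,\big|\,i\in B\big]-E_{z\sim\mathcal D}\,E_B\,\ell_A(z).$$

  Given $i\in B$, the set $A$ is a random subset of $[m]\setminus\{i\}$ that omits each element with probability $(k-1)/(m-1)\le1/q$. By part 2 of Lemma 2, the $i$th summand is within $2H/q$ of $\ell_{[m]\setminus\{i\}}(z_i)$.

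  Without conditioning, $A$ omits each element of $[m]$ with probability $k/m\le1/q$. So $E_B\ell_A(z)$ is likewise within $2H/q$ of $\ell_{[m]}(z)$. Comparing with (4), we obtain

  $$|\Delta-\bar D|\le4H/q. \tag{7}$$

- **$\bar D\approx0$ with high probability.** Fix $B$ and condition on the examples indexed by $A$. Then $D_B$ is the centered average of $k$ independent variables, each lying in an interval of length $2H$ by part 1 of Lemma 2. Hoeffding's lemma gives $E_Me^{sD_B}\le e^{s^2H^2/(2k)}$. By Jensen's inequality,

  $$E_M\,e^{s\bar D}\le E_B\,E_M\,e^{sD_B}\le e^{s^2H^2/(2k)}.$$

  Markov's inequality, applied to $e^{s\bar D}$ with $s=\pm2k/(qH)$, now gives

  $$P\big(|\bar D|>2H/q\big)\le2e^{-2k/q^2}\le2e^{-m/q^3}. \tag{8}$$

Together, (7) and (8) prove the claim. □

**Theorem 4 (Uniform Convergence)** *For each integer $1\le q\le m$,*

$$P\Big(\sup_{\theta\in\Theta}|\Delta(\theta)|>8H/q\Big)\le2q^{R+1}e^{-m/q^3}.$$

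**Proof:** Cut $\Theta$ into $q^{R+1}$ equal cubes, and apply Theorem 3 at their centers with a union bound. Every $\theta\in\Theta$ is within $\eta/q$ of some center $\theta'$ in the maximum norm. Part 1 of Lemma 2, applied to both quantities in (4), gives $|\Delta(\theta)-\Delta(\theta')|\le2H/q$. □

**Theorem 5 (Sample Complexity)** *Let $q=\lfloor8H/\epsilon\rfloor+1$. The conclusion of Theorem 1 holds whenever*

$$m\ge q^3\big((R+1)\log q+\log(2/\delta)\big). \tag{9}$$

*For a suitable absolute constant $C_0$, every $m\ge C_0K\log^4K$ satisfies (9).*

**Proof:** We have $8H/q<\epsilon$. Condition (9) implies both $q\le m$ and $2q^{R+1}e^{-m/q^3}\le\delta$, so the first claim follows from Theorem 4.

For the second claim we must account for the $\log m$ inside $H$. Put $\alpha=2+\eta R\log(2n)/\epsilon$ and suppose $m\ge K$, so that $m\ge\alpha^3\ge8$. Since $L\le\log(2n)+\log m$, we have $q=O(\alpha\log m)$ and $\log q=O(\log m)$, with absolute constants. The right side of (9) is therefore at most $C_1K\log^4m$ for an absolute constant $C_1$.

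The function $m/\log^4m$ increases for $m\ge e^4$. At $m=C_0K\log^4K$ it is at least $C_0K/(5+\log C_0)^4$, which exceeds $C_1K$ when $C_0$ is large enough. This proves the second claim, and with it Theorem 1. □

**Remark.** As in Equation (9) of [9], the intercept $\theta_0$ above is a free parameter. The preliminary model in Equation (8) of [9] instead sets it to the empirical log odds of the two classes. That version also follows, under the assumption of [9] that both classes have probability at least $\rho=\rho_{min}$.

Indeed, let $m\ge4/\rho$. By Hoeffding's lemma and Markov's inequality, both classes have at least $\rho m/2$ examples except with probability at most $2e^{-\rho^2m/2}$. The log odds then has absolute value at most $\log(2/\rho)$, and deleting one example changes it by at most $4/(\rho m)$. Apply Theorem 1 with $\eta$ replaced by $\max\{\eta,\log(2/\rho)\}$, and use its uniformity to set $\theta_0$ to the full-sample log odds. Since $|g'|\le1$, the additional error is at most $4/(\rho m)$.
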